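# A Characterization of Dimension-Independence for Gibbsian Polar Slice Sampling on Well-Conditioned Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two-sided bounds on the spectral gap of Gibbsian polar slice sampling, in the shrinkage-based form used in practice, without assuming any symmetry of the target. They hold for all strongly log-concave targets on $\mathbb R^d$, $d\ge3$, with bounded condition number and with mode at most $O(\sqrt d)$ standard deviations from the origin. The two bounds agree up to constant factors in front of and inside an exponential. Within this class, the gap is bounded below independently of $d$ if and only if the total variation distance from the target to the set of rotationally invariant distributions is bounded away from one. We apply this to Bayesian logistic regression with $n\ge Cd$ Gaussian covariate vectors, a signal of constant size, and a flat or weak Gaussian prior. With high probability, the inverse gap in isotropic position has order $1+d^3/n^2$, and no affine transformation improves this order.

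## 1 Introduction

This paper concerns the speed of *Gibbsian polar slice sampling* (GPSS) [25], a gradient-free Markov chain Monte Carlo method on $\mathbb R^d$, for targets without symmetry. Informally, an iteration moves the state twice within a random level set: along a random great circle, and then along its ray from the origin. For a rotationally invariant target, the first move is the geodesic random walk that Schär and Stier [27] showed to contract at a dimension-independent rate. They surmised that GPSS remains fast for nearly rotationally invariant targets, and left this as an open problem.

We solve this problem for well-conditioned, roughly centered log-concave targets, and we determine what "nearly" has to mean. Theorem 4.1 bounds the spectral gap from both sides by one functional of the target. By Corollary 4.2, any fixed overlap with a rotationally invariant distribution, however small, is sufficient for dimension-independence, and such an overlap is also necessary. For logistic regression with Gaussian design, Theorem 5.1 shows that dimension-independence sets in at sample size $n\asymp d^{3/2}$.

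We now define the sampler. Let $\zeta$ be a distribution on $\mathbb R^d$ with density $\eta=e^{-V}$, where $V$ is convex and $C^2$. Put $\widetilde\eta(x):=\|x\|^{d-1}\eta(x)$. For orthogonal unit vectors $\theta,z$, let $g_{\theta,z}(\omega):=\cos(\omega)\theta+\sin(\omega)z$. A transition from $x=r\theta$, $r=\|x\|$, has three steps.

1. Draw a threshold $T$ uniformly from $(0,\widetilde\eta(x))$.
2. *Direction update.* Draw a uniform unit vector $z\perp\theta$. Cut the circle of angles at a uniform point, which leaves an interval around $0$, called the bracket. Draw $\omega$ uniformly from the bracket. If $\widetilde\eta(rg_{\theta,z}(\omega))>T$, accept $\theta':=g_{\theta,z}(\omega)$. Otherwise split the bracket at $\omega$, keep the part containing $0$, and draw again. This is the *shrinkage procedure*.
3. *Radius update.* Draw $r'$ uniformly from $\{u>0:\widetilde\eta(u\theta')>T\}$ and return $r'\theta'$.

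By convexity, the set in step 3 is an interval. The stepping-out and shrinkage routine of [25] therefore performs this step exactly, for any value of its width parameter. We denote the transition kernel by $P$. It leaves $\zeta$ invariant, but need not be reversible.

Section 2 relates the question to earlier work, and Section 3 collects the tools we use. The main result is stated and proved in Section 4 and applied to logistic regression in Section 5. Section 6 comments on its sharpness and scope.

## 2 Motivation

GPSS imitates the polar slice sampler of Roberts and Rosenthal [21]. That method has dimension-independent guarantees, including some for asymmetric targets [21, 22, 24], but it can rarely be implemented efficiently. For GPSS itself, the strongest result we know of is due to Rudolf and Schär [23]. Combining [27] with the comparison theory of [20], they obtain a gap of at least $1/16$ for rotationally invariant targets that are log-concave along rays, and a similar bound for rotationally invariant targets with polynomial tails. Symmetry is essential to their argument. It makes every spherical slice a whole sphere, so that the shrinkage procedure never rejects.

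In practice, GPSS is run after an affine transformation that brings a posterior close to isotropic position, that is, to mean zero and identity covariance [26]. The transformed target is not symmetric. Its spherical slices may have many components, and some may be so small that almost all long moves are rejected. Since a spectral gap must control every set, however rare, closeness in total variation does not by itself transfer a gap from one target to another. Nevertheless, the experiments in [23, 26], which include logistic regression, find the method very efficient. We would like to know when this can persist in high dimension.

Results for other samplers suggest more restrictive conditions than ours. For example, the explicit dimension-free bounds of [1] for the preconditioned Crank–Nicolson algorithm assume a convex perturbation of a Gaussian whose smoothness constant, multiplied by the trace of the covariance, is bounded. For a standard Gaussian, this means a Hessian of size $O(1/d)$. We allow Hessians of size $O(1)$.

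Several ideas in the proof come from earlier work. We follow the conductance method of Lovász and Simonovits [15]. We observe the target through Gaussian noise, which is Föllmer's time reversal [10] and, after a time change, Eldan's stochastic localization [9]. Chen and Eldan [7] used localization to analyze hit-and-run, and the Lipschitz dependence of Föllmer's process on its noise is central to [16]. Comparisons of slice samplers with Metropolis moves appear in [20]. The new step is to let the noise level depend on the starting point. A maximal inequality shows that the shrinkage procedure exploits a good step size wherever one exists, and a martingale argument shows that one exists at sufficiently many points.

## 3 Background on Spectral Gaps and Gaussian Smoothing

Throughout, $c,C>0$ denote constants that may change from line to line. They depend only on a parameter $\kappa\ge1$, and never on $d$. The same holds for the constants in $\lesssim$, $\gtrsim$ and $\asymp$. Matrices and tensors carry the Frobenius norm.

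The *spectral gap* is
$$\operatorname{gap}(P):=1-\sup\{\|Pf\|_{L^2(\zeta)}:\ \zeta(f)=0,\ \zeta(f^2)=1\}.$$
Each iteration contracts the $\chi^2$-divergence from $\zeta$ by the factor $(1-\operatorname{gap}(P))^2$. For a stationary transition $(X_0,X_1)$ and $f\in L^2(\zeta)$, we have
$$\operatorname{gap}(P)\operatorname{Var}_\zeta f\le\tfrac12\mathbb E(f(X_1)-f(X_0))^2.\tag{1}$$

We use the following known results.

**(F1)** *Cheeger's inequality* [13]. Let $(\Theta_0,\Theta_1)$ be exchangeable with marginal $\nu$. If $\mathbb P(\Theta_0\in S,\Theta_1\notin S)\ge\Phi\,\nu(S)$ whenever $\nu(S)\le1/2$, then $\mathbb E(g(\Theta_1)-g(\Theta_0))^2\ge\Phi^2\operatorname{Var}_\nu g$ for all $g\in L^2(\nu)$.

**(F2)** Let $\Psi$ be $C^2$ and strictly convex on an interval, tending to infinity at both ends. Then the ideal slice sampler for $e^{-\Psi}$ has gap at least $1/2$. This is the case $k=1$ of the level-set criterion in [18], which applies because the length of $\{\Psi<u\}$ is concave in $u$.

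**(F3)** Suppose $\nabla^2V\succeq I/\kappa$. Then $\operatorname{Var}_\zeta f\le\kappa\,\zeta(\|\nabla f\|^2)$, and $\zeta$ satisfies the corresponding logarithmic Sobolev and Gaussian isoperimetric inequalities [2]. Hence Lipschitz functions have Gaussian concentration, also under the product of $\zeta$ with Wiener measure, where paths carry the Cameron–Martin norm. By isoperimetry, the $h$-neighborhood $E^h$ of a set with $0<\zeta(E)\le1/2$ satisfies
$$\zeta(E^h)\ge\zeta(E)\exp\big(ch\sqrt{\log(1/\zeta(E))}\big),\qquad0<h\le1.\tag{2}$$
If instead $\nabla^2V\preceq\kappa I$, then the covariance of $\zeta$ is at least $I/\kappa$, by the Cramér–Rao inequality.

**(F4)** *Carbery–Wright inequalities* [4]. Under any log-concave distribution, a nonzero polynomial $f$ of degree at most two satisfies $\|f\|_{L^8}\lesssim\|f\|_{L^1}$ and $\mathbb P(|f|\le u\|f\|_{L^1})\lesssim\sqrt u$.

**(F5)** *Gaussian smoothing* [9, 10]. Let $X\sim\zeta$, let $B$ be an independent Brownian motion, and put $Y_s:=X+B_s$. The $\sigma$-algebras $\mathcal F_s:=\sigma(Y_u:u\ge s)$ form a filtration as $s$ *decreases*. All martingales and stopping times below refer to this direction of time. Given $\mathcal F_s$, the law of $X$ is $\zeta_{s,Y_s}$, where
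$$\zeta_{s,y}(dx)\propto e^{-\|x-y\|^2/(2s)}\zeta(dx).$$
This law has Poincaré constant at most $s$. For $f\in L^1(\zeta)$ and $f_s(y):=\zeta_{s,y}(f)$, the process $f_s(Y_s)$ is a continuous martingale with quadratic variation $\|\nabla f_s(Y_s)\|^2ds$. It converges to $f(X)$ as $s\downarrow0$.

## 4 Main Result

Call $\zeta$ *$\kappa$-regular* if $d\ge3$ and
$$\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I\ \text{ on }\mathbb R^d,\qquad\|\nabla V(0)\|\le\kappa\sqrt d.$$
GPSS commutes with dilations, so the choice of scale is only a normalization. For such a target, $\sigma^2:=\mathbb E\|X\|^2/d$ satisfies $\sigma\asymp1$. Set
$$\gamma:=\mathcal N(0,\sigma^2I),\qquad L=e^{-H}:=\frac{d\zeta}{d\gamma},\qquad\mathcal K:=\mathrm{KL}(\zeta\,\|\,\gamma),\qquad\mathcal I:=\zeta(\|\nabla H\|^2).$$
Let $\zeta_t,\gamma_t$ be the convolutions of $\zeta,\gamma$ with $\mathcal N(0,tI)$. We define the *asymmetry profile*
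$$\Delta(t):=\mathrm{KL}(\zeta\,\|\,\gamma)-\mathrm{KL}(\zeta_t\,\|\,\gamma_t).$$
It is nondecreasing, and it measures how much of the deviation from $\gamma$ is erased by noise of variance $t$.

**Theorem 4.1.** *For every $\kappa$-regular target,*
$$c\sup_{0<t\le1}t\,e^{-C\Delta(t)}\ \le\ \operatorname{gap}(P)\ \le\ C\sup_{0<t\le1}t\,e^{-c\Delta(t)},$$
*where $c,C>0$ depend only on $\kappa$.*

**Corollary 4.2.** *Every $\kappa$-regular target satisfies*
$$1+\mathcal K\ \lesssim\ \operatorname{gap}(P)^{-1}\ \lesssim\ \min\{e^{C\mathcal K},\,1+\mathcal I\}.\tag{3}$$
*For any family of $\kappa$-regular targets, with fixed $\kappa$ and arbitrary dimensions, the following are equivalent.*

1. *The spectral gaps of GPSS are bounded away from zero.*
2. *The relative entropies $\mathcal K$ are bounded.*
3. *There is $\varepsilon>0$ such that each target is within total variation distance $1-\varepsilon$ of some rotationally invariant distribution.*

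We prepare the proofs with four lemmas. The first describes the shrinkage procedure on a single circle, with $|\cdot|$ denoting arc length. The reversibility and positivity in part (a) are known, see [11].

**Lemma 4.3.** *Let $O$ be a nonempty open subset of $\mathbb R/2\pi\mathbb Z$, and let $Q$ be the kernel of the shrinkage procedure with acceptance set $O$.*

*(a) $Q$ is an average of orthogonal projections on $L^2(O)$.*

*(b) At distance $\omega\in(0,\pi]$ from $s$, the density of $Q(s,\cdot)$ is at most $2/\omega$.*

*(c) Partition $O$ into measurable sets $E,E'$, and let $0<p<1$. Let $E_p$ consist of all $s\in E$ such that $|E'\cap[s,s+\omega]|>p\omega$ for some $\omega\in(0,\pi]$. Then*
$$\int_EQ(s,E')\,ds\ge\frac{p^2}4|E_p|.$$

*Proof.* We run the procedure for all starting points at once. Cut the circle at a uniform point, and draw a uniform point in the resulting interval. If it lies in $O$, declare the interval a *leaf*. Otherwise split the interval there and continue independently in both parts. Since $O$ is open, the leaves almost surely cover $O$ up to the cut. The intervals containing $s$ are distributed as the brackets of the procedure started at $s$. Given the leaves, the point accepted in a leaf $J$ is uniform on $J\cap O$. Thus $Q$ is the mean of the conditional expectations with respect to a random partition, which proves (a).

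For (b), generate the cut and all draws from independent uniform points $U_0,U_1,\dots$ of the circle, skipping those outside the current bracket. The point $U_j$ is examined only if one of the two arcs from $s$ to $U_j$ contains no earlier point. The density is therefore at most $\frac1{2\pi}\sum_{j\ge1}2(1-\frac\omega{2\pi})^j\le2/\omega$.

For (c), fix $s\in E_p$ and a corresponding arc. The cut misses the arc with probability at least $1/2$. The first draw that hits the arc, if there is one, lies in $O$ with probability at least $p$. So the arc lies in a single leaf with probability at least $p/2$. By the one-sided Hardy–Littlewood inequality, the points of $E$ having such an arc inside a leaf $J$ have measure at most $|E'\cap J|/p$. Consequently
$$\frac p2|E_p|\le\frac1p\,\mathbb E\sum_J\min\{|E\cap J|,|E'\cap J|\}\le\frac2p\,\mathbb E\sum_J\frac{|E\cap J|\,|E'\cap J|}{|O\cap J|}=\frac2p\int_EQ(s,E')\,ds.\qquad\square$$

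The uniform law of the pair $(\theta,z)$ is invariant under the geodesic flow. In stationarity, given $r$, $T$ and the oriented great circle, the current point is therefore uniform on the part of that circle inside the slice. This lets us apply Lemma 4.3 circle by circle. In particular, the directions $(\Theta_0,\Theta_1)$ of a stationary transition are exchangeable. Put
$$\lambda:=\inf_g\frac{\mathbb E(g(\Theta_1)-g(\Theta_0))^2}{2\operatorname{Var}g(\Theta_0)}.$$

**Lemma 4.4.** *If $V$ is convex and $C^2$, then $\operatorname{gap}(P)\ge\lambda/8$.*

*Proof.* Work in $L^2$ of the joint law of state and threshold. The radius update is an orthogonal projection $\mathsf R$. By Lemma 4.3(a), the direction update is a self-adjoint operator with $0\le\mathsf D\le1$. In particular, $\lambda\le1$. Write $\mathcal E(F):=\langle F,(1-\mathsf D)F\rangle$.

Let $f$ be a centered function of the state. Since $Pf$ is a conditional expectation of $\mathsf D\mathsf Rf$, and $\mathsf D^2\le\mathsf D$,
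$$e:=\|f\|^2-\|Pf\|^2\ge\|f-\mathsf Rf\|^2+\mathcal E(\mathsf Rf).$$
Let $g$ be the conditional expectation of $f$ given the direction. Applying (F2) on each ray gives $\|f-g\|^2\le2\|f-\mathsf Rf\|^2$. By orthogonality, $\|\mathsf Rf-g\|\le\|f-\mathsf Rf\|$. Hence
$$\lambda\|g\|^2\le\mathcal E(g)\le2\mathcal E(\mathsf Rf)+2\|\mathsf Rf-g\|^2\le2e.$$
It follows that $\lambda\|f\|^2=\lambda\|f-g\|^2+\lambda\|g\|^2\le4e$, and so $\|Pf\|\le(1-\lambda/8)\|f\|$. $\square$

For the rest of this section, $\zeta$ is $\kappa$-regular. Then $\nabla H$ is $C$-Lipschitz and $\|\nabla H(x)\|\lesssim\sqrt d+\|x\|$, so that $\mathcal I\lesssim d$. With $\partial_r$ the radial derivative, define
$$\rho(x):=|\partial_rH(x)|+\big|\|x\|-\sigma\sqrt d\big|.$$
For points $x,x'$ on the same ray, Taylor's formula gives
$$|H(x')-H(x)|\le\rho(x)\|x'-x\|+C\|x'-x\|^2.\tag{4}$$

**Lemma 4.5.** *(a) Given any direction, the conditional probability that $\|X\|\notin[\varepsilon\sqrt d,\sqrt d/\varepsilon]$ is at most $(C\varepsilon)^d$, for all $\varepsilon\in(0,1)$.*

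*(b) For all $u\ge0$, we have $\zeta(\rho>u)\lesssim e^{-cu^2}$.*

*Proof.* We have $r^2/(4\kappa)-Cd\le V(r\theta)-V(0)\le\kappa r^2+Cd$. Thus $r^{d-1}e^{V(0)-V(r\theta)}$ has integral at least $(c\sqrt d)^d$. Its integral below $\varepsilon\sqrt d$ is at most $(C\varepsilon\sqrt d)^d$, and its integral above $\sqrt d/\varepsilon$ is at most $(C\sqrt d)^de^{-d/(8\kappa\varepsilon^2)}$. This proves (a).

By integration by parts and the choice of $\sigma$, the variable $\langle X,\nabla H(X)\rangle$ has mean zero. By (F3), its variance is $O(d)$. The functions
$$F_1(x):=\frac{\langle x,\nabla H(x)\rangle}{\|x\|+\sqrt d},\qquad F_2(x):=\|x\|-\sigma\sqrt d$$
are $C$-Lipschitz. Their second moments are bounded, since also $\mathbb EF_2(X)^2\le2\operatorname{Var}\|X\|$. Considering $\|x\|\ge\sigma\sqrt d/2$ and its complement separately shows that $\rho\lesssim|F_1|+|F_2|$. Gaussian concentration now gives (b). $\square$

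Next we connect $\Delta$ with the process in (F5). Put $L_s:=d\zeta_s/d\gamma_s$ and
$$\ell_s:=\log L_s(Y_s),\qquad A_t:=\int_0^t\|\nabla\log L_s(Y_s)\|^2ds,\qquad\alpha_t:=\frac{\sigma^2}{\sigma^2+t}.$$
Defining $\gamma_{s,y}$ in the same way as $\zeta_{s,y}$, we have
$$\gamma_{s,y}=\mathcal N(\alpha_sy,\alpha_ssI),\qquad\frac{d\zeta_{s,y}}{d\gamma_{s,y}}(x)=\frac{L(x)}{L_s(y)}.\tag{5}$$
For $|\alpha|\le1$, let $h(\alpha):=\mathbb E\sqrt{L(Z)L(Z')}$. Here $Z,Z'$ are jointly Gaussian, each with law $\gamma$, and have cross-covariance $\alpha\sigma^2I$.

**Lemma 4.6.** *Let $0<t\le1$.*

*(a) $ct\mathcal K\le\Delta(t)\le\min\{\mathcal K,t\mathcal I/2\}$.*

*(b) There is a continuous martingale $M$ with quadratic variation $\|\nabla\log L_s(Y_s)\|^2ds$ such that $\ell_0-\ell_s=M_0-M_s+A_s/2$ for $s\le t$.*

*(c) $\mathbb P\big(|\sqrt{A_t}-\sqrt{2\Delta(t)}|>u\big)\lesssim e^{-cu^2/t}$ for $u\ge0$.*

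*(d) $h(\alpha)\lesssim e^{-c\Delta(t)}$ whenever $|\alpha|\le\alpha_t$.*

*Proof.* Differentiating $L_s(y)=\gamma_{s,y}(L)$ gives $\nabla\log L_s(y)=-\alpha_s\zeta_{s,y}(\nabla H)$. Hence $\mathbb EA_t\le t\mathcal I$. Apply (F5) to $f=1/L$, for which $f_s=1/L_s$. Itô's formula then gives (b), and taking expectations gives $\mathbb EA_t=2\Delta(t)$. Entropy decay for the Ornstein–Uhlenbeck semigroup [2] reads $\mathrm{KL}(\zeta_t\|\gamma_t)\le\alpha_t\mathcal K$. These facts prove (a).

The potential of $\zeta_s$ is convex by Prékopa's theorem. Its Hessian is $\zeta_{s,y}(\nabla^2V)-\operatorname{Cov}_{\zeta_{s,y}}(\nabla V)\preceq\kappa I$. So $\nabla\log L_s$ is $C$-Lipschitz, and $\sqrt{A_t}$ is a $C\sqrt t$-Lipschitz function of $(X,B)$. Its mean differs from $\sqrt{\mathbb EA_t}$ by $O(\sqrt t)$. Thus (c) follows from (F3).

The Hermite expansion of $\sqrt L$ writes $h$ as a power series with nonnegative coefficients. It therefore suffices to prove (d) for $\alpha=\alpha_t$. In that case we may take $Z,Z'$ to be independent draws from $\gamma_{t,Y}$, given $Y\sim\gamma_t$. Since $\gamma_{t,y}(\sqrt L)\le\sqrt{L_t(y)}$, a change of measure and Hölder's inequality give
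$$h(\alpha_t)\le\mathbb E\,e^{-(\ell_0-\ell_t)/2}\le\Big(\mathbb E\,e^{-\frac34(M_0-M_t)-\frac9{32}A_t}\Big)^{2/3}\Big(\mathbb E\,e^{-\frac3{16}A_t}\Big)^{1/3}.$$
The first factor comes from an exponential supermartingale and is at most one. The second is $O(e^{-c\Delta(t)})$ by (c). $\square$

The core of the proof is a conductance bound for cones, by which we mean measurable unions of rays.

**Proposition 4.7.** *There is $R_0\lesssim\sqrt d$ such that, for all $t_0\in[1/d,1]$ and all cones $S$ with $0<\zeta(S)\le1/2$, a stationary transition satisfies*
$$\mathbb P\big(X_0\in S,\ X_1\notin S,\ \|X_0\|\le R_0\big)\gtrsim\sqrt{t_0}\,e^{-C\Delta(t_0)}\zeta(S).$$

*Proof.* Write $\zeta(S)=e^{-k}$ and $\bar\Delta:=1+\Delta(t_0)$. Set $t:=\min\{t_0,C_1/k\}$, with $C_1$ fixed below, and define
$$m_s(y):=\zeta_{s,y}(S),\qquad\mu_s:=m_s(Y_s),\qquad a_s(x):=\mathbb E\,m_s(x+B_s),\qquad\varphi:=\mathbb E[\mu_t(1-\mu_t)].$$
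Since $\nabla m_s(y)=s^{-1}\operatorname{Cov}_{\zeta_{s,y}}(\mathbf 1_S,x)$, we have
$$\|\nabla m_s\|^2\le m_s(1-m_s)/s.\tag{6}$$

*Step 1: noise makes membership in $S$ uncertain at many points.* Let $U:=\{|a_t-\mathbf 1_S|\ge1/4\}$. As a Gaussian average of a $[0,1]$-valued function, $a_t$ is $(2\pi t)^{-1/2}$-Lipschitz. Moreover, $\zeta(a_t)=\zeta(S)$. On the $\sqrt t$-neighborhood of $S\setminus U$ we thus have $a_t>1/4$. This neighborhood lies in $S\cup U$ and has measure at most $4\zeta(S)$. By (2), either
$$\zeta(S\cap U)\ge\tfrac12\zeta(S),\qquad\text{or else}\qquad e^{c\sqrt{tk}}\le8\ \text{ and }\ \zeta(U)\gtrsim\sqrt t\,\zeta(S).$$
Fix $C_1$ so large that the second alternative is impossible when $tk=C_1$.

Let $g$ be $2a_t-1/2$ truncated to $[0,1]$. Then $g=\mathbf 1_S$ outside $U$, and $\|\nabla g\|^2\le\mathbf 1_U/t$ almost everywhere. The Poincaré inequality for $\zeta_{t,y}$ yields
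$$\varphi=\mathbb E\operatorname{Var}(\mathbf 1_S(X)\mid Y_t)\le2t\,\zeta(\|\nabla g\|^2)+2\zeta(U)\le4\zeta(U).$$
Also $\varphi\le\zeta(S)$.

Let $\Sigma:=\{\varepsilon\sqrt d\le\|x\|\le R_0\}$, where $R_0:=\sqrt d/\varepsilon$ and $\varepsilon$ is a small constant. Put $q:=\zeta(U\cap\Sigma)$. If $tk=C_1$, then Lemma 4.5(a) gives $q\ge\zeta(S)/4$, because $S$ is a cone. Otherwise $t=t_0\ge1/d$ and $k\le C_1d$. Then $\zeta(U)\gtrsim d^{-1/2}e^{-C_1d}$, and the same lemma gives $q\ge\zeta(U)/2$. In both cases, using $k\le C_1/t$ for the last bound,
$$q\gtrsim\sqrt{t_0}\,\zeta(S),\qquad q\gtrsim\varphi,\qquad q\gtrsim e^{-C/t}.\tag{7}$$

*Step 2: exceptional events.* For a small constant $\delta>0$, let $N_1$ be the event that $\mu$ oscillates by more than $1/32$ on one of the intervals $[te^{-(j+2)\delta},te^{-j\delta}]$, $j\ge0$. By (6), the quadratic variation $v_j$ of $\mu$ on the $j$-th interval is at most $\delta/2$. The expected quadratic variation on $(0,t]$ equals $\varphi$. The Burkholder–Davis–Gundy inequality for fourth moments gives
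$$\mathbb P(N_1)\lesssim\sum_j\mathbb E\,v_j^2\lesssim\delta\varphi.$$

For a large constant $C_2$, let
$$N_2:=\{A_t>C_2\bar\Delta\}\cup\{\rho(X)>C_2/\sqrt t\},\qquad N_3:=\Big\{\sup_{s\le t}\mathbb P(N_2\mid\mathcal F_s)>\tfrac1{128}\Big\}.$$
Lemmas 4.5(b) and 4.6(c), together with Doob's inequality, give $\mathbb P(N_2\cup N_3)\lesssim e^{-cC_2/t}$.

Let $\tau\le t$ be any stopping time. Start $M$ at $\tau$, and stop it when its quadratic variation reaches $C_2\bar\Delta$. By Lemma 4.6(b) and Doob's inequality, for $C_3\ge C_2$,
$$\mathbb P\Big(N_2^c\cap\Big\{\sup_{s\le\tau}(\ell_0-\ell_s)>C_3\bar\Delta\Big\}\ \Big|\ \mathcal F_\tau\Big)\le\frac{16C_2}{C_3^2}.\tag{8}$$
Call a time $s\le t$ *undecided* if $\mu_s(1-\mu_s)\ge1/32$. Since $\mu(1-\mu)$ is a nonnegative supermartingale, an undecided time exists with probability at most $32\varphi$. Let $N_4$ be the event that $N_2$ fails and that $\ell_0-\ell_s>C_3\bar\Delta$ at some undecided time. Applying (8) at the largest undecided time gives $\mathbb P(N_4)\lesssim C_2C_3^{-2}\varphi$.

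By (7), we can fix $\delta$ and $C_2$, and then $C_3$, so that $N:=N_1\cup N_2\cup N_3\cup N_4$ has probability at most $q/64$. We also make the right side of (8) at most $1/128$. Call $x\in U\cap\Sigma$ *good* if $\mathbb P(N\mid X=x)\le1/32$. By Markov's inequality, the good points have measure at least $q/2$. Each of them satisfies $\rho(x)\le C_2/\sqrt t$.

*Step 3: a noise level for each good point.* The following statements hold for almost every good $x$ and almost every $s$. The function $s\mapsto|a_s(x)-\mathbf 1_S(x)|$ is continuous, is at least $1/4$ at $t$, and tends to zero as $s\downarrow0$. So it equals $1/4$ at some $s_0=s_0(x)\le t$. Because $\mathbb P(N_1\mid X=x)\le1/32$, it stays in $[3/16,5/16]$ on $[e^{-\delta}s_0,s_0]$. Fix $s$ in this interval.

By (6) and the Gaussian Poincaré inequality, $\operatorname{Var}(\mu_s\mid X=x)\le\mathbb E[\mu_s(1-\mu_s)\mid X=x]$. These two quantities add up to $a_s(x)(1-a_s(x))>1/8$. Hence the second exceeds $1/16$, and $s$ is undecided with conditional probability at least $1/8$. With conditional probability at least $1/16$, the event $N$ fails as well. In that case:

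- both $S$ and $S^c$ have $\zeta_{s,Y_s}$-measure at least $1/32$;
- $L(x)\le e^{C_3\bar\Delta}L_s(Y_s)$;
- the points $x'$ with $\rho(x')>C_2/\sqrt t$ or $L(x')>e^{C_3\bar\Delta}L_s(Y_s)$ have $\zeta_{s,Y_s}$-measure at most $1/64$.

The last assertion follows from the definition of $N_3$ and from (8) with $\tau=s$.

Let $S_x$ be whichever of $S,S^c$ does not contain $x$, and put $E_x:=S_x\cap\{\rho\le C_2/\sqrt t\}$. Draw $Y=x+B_s$, and then $X'\sim\gamma_{s,Y}$. By (5),
$$\mathbb E\Big[\mathbf 1_{E_x}(X')\min\Big\{1,\frac{L(X')}{L(x)}\Big\}\Big]=\mathbb E\int_{E_x}\frac{L_s(Y)}{\max\{L(x),L(x')\}}\,\zeta_{s,Y}(dx')\ge2^{-10}e^{-C_3\bar\Delta}.\tag{9}$$

*Step 4: transfer to great circles.* Write $x=r\theta$, and note that $r\asymp\sqrt d$. By (5), we can represent
$$X'=\cos(\vartheta)\,x+\sigma\sin(\vartheta)\,\xi,\qquad\xi\sim\mathcal N(0,I),\tag{10}$$
where $\cos\vartheta=\alpha_s$, so that $\vartheta\asymp\sqrt s$. As $s$ ranges over $[e^{-\delta}s_0,s_0]$, the angle $\vartheta$ covers an interval $[(1-c)\vartheta_0,\vartheta_0]$.

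The root mean square of $\|X'\|$ differs from $r$ by $O(s\rho(x))=O(\sqrt t)$. By Gaussian concentration, $|\|X'\|-r|\le C\sqrt{t\bar\Delta}$ outside an event of probability $2^{-11}e^{-C_3\bar\Delta}$. Put $W:=rX'/\|X'\|$. Outside this event, (4) gives $|H(W)-H(X')|\lesssim\bar\Delta$ whenever $X'\in E_x$. Since $S_x$ is a cone and $L(W)/L(x)=\widetilde\eta(W)/\widetilde\eta(x)$, inequality (9) implies
$$\mathbb E\,F(W)\ge e^{-C\bar\Delta},\qquad F(w):=\mathbf 1_{S_x}(w)\min\{1,\widetilde\eta(w)/\widetilde\eta(x)\}.\tag{11}$$

Decompose $\xi=\xi_1\theta+\chi z$, where $\chi>0$ and $z\perp\theta$ is a uniform unit vector independent of $(\xi_1,\chi)$. Then $W=rg_{\theta,z}(\Omega(\vartheta))$, where $\Omega$ is an increasing bijection of $[0,\pi]$ with
$$\Omega'(\vartheta)=r\sigma\chi/\|X'\|^2.\tag{12}$$
We have $\Omega(\vartheta_0)\lesssim\vartheta_0\|\xi\|/r$ and $\|X'\|^2\le r^2+\sigma^2\|\xi\|^2$. By a change of variables, the average of $F(W)$ over $\vartheta\in[(1-c)\vartheta_0,\vartheta_0]$ is therefore at most
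$$C\,\frac{\|\xi\|}{\chi}\Big(1+\frac{\|\xi\|^2}d\Big)\sup_{0<\omega\le\pi}\frac1\omega\int_0^\omega F(rg_{\theta,z}(u))\,du.$$
The factor in front of the supremum is independent of $z$, and it has bounded expectation because $d\ge3$. Moreover, $F(w)$ is the probability, over the threshold $T$, that $w\in S_x$ and $\widetilde\eta(w)>T$. So (11) shows that
$$\mathcal M:=\sup_{0<\omega\le\pi}\frac1\omega\big|\{u\in[0,\omega]:\ rg_{\theta,z}(u)\in S_x\cap\{\widetilde\eta>T\}\}\big|$$
has expectation at least $2p$, where $p:=e^{-C\bar\Delta}$. As $\mathcal M\le1$, it exceeds $p$ with probability at least $p$.

Finally, integrate over the good points, and apply Lemma 4.3(c) on each circle, once to $S$ and once to $S^c$. The two flows are equal by Lemma 4.3(a). Each is therefore at least $p^3q/16$, and (7) completes the proof. $\square$

*Proof of Theorem 4.1.* For $t\in[1/d,1]$, Proposition 4.7, (F1) and Lemma 4.4 give $\operatorname{gap}(P)\gtrsim te^{-C\Delta(t)}$. Smaller $t$ are covered by $t=1/d$, because $\Delta(1/d)\lesssim1$.

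For the upper bound, sum (1) over the entries of the matrix $\theta\theta^\top$. With $\omega_*$ denoting the accepted angle, this gives
$$\operatorname{gap}(P)\,\big(1-\|\mathbb E\Theta_0\Theta_0^\top\|^2\big)\le\mathbb E\sin^2\omega_*.$$
Let $v$ be a unit vector. By (F3), (F4) and Markov's inequality, with probability at least $1/2$ the component of $X$ orthogonal to $v$ has length at least $c\sqrt d$, while $\|X\|\le C\sqrt d$. Thus $\mathbb E\Theta_0\Theta_0^\top$ has trace one and eigenvalues at most $1-c$. So the factor in parentheses is at least $c$.

Let $Z=r\theta\sim\gamma$, let $z\perp\theta$ be a uniform unit vector, and put $W_\omega:=rg_{\theta,z}(\omega)$, which also has law $\gamma$. In stationarity, the point at angle $\omega$ lies in the slice with probability $b(\omega):=\mathbb E\min\{L(Z),L(W_\omega)\}$. Lemma 4.3(b) gives
$$\operatorname{gap}(P)\lesssim\int_0^\pi b(\omega)\sin\omega\,d\omega.\tag{13}$$
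For $j\ge0$, let $J_j:=\{\omega\in[0,\pi]:2^{-j-1}<\sin\omega\le2^{-j}\}$. Put $t_j:=c_14^{-j}$ and $\Delta_j:=\Delta(t_j)$, for a small constant $c_1$. We claim that
$$\int_{J_j}b(\omega)\,d\omega\lesssim2^{-j}e^{-c\Delta_j}.\tag{14}$$

Let $\varepsilon$ be a small constant. By Lemma 4.5(b), the event $\rho(W_\omega)^2>\varepsilon\Delta_j$ contributes $O(e^{-c\varepsilon\Delta_j})$ to $b(\omega)$. On its complement we have $r\asymp\sqrt d$, since $\Delta_j\lesssim d$.

Define $X'$ by (10), now with $x=Z$ and $\vartheta\in[0,\pi]$. Restrict to the event $\{|\xi_1|\le1,\ |\chi-\sqrt d|\le1\}$, which is independent of $(Z,z)$ and has probability at least $c$. There $\|X'\|\asymp\sqrt d$, so $\Omega'\asymp1$ by (12). Hence $\omega=\Omega(\vartheta)\in J_j$ forces $\sin\vartheta\asymp2^{-j}$. For small $c_1$, this implies $|\cos\vartheta|\le\alpha_{t_j}$.

Expanding $\|X'\|^2$ also shows that $|\|X'\|-r|\lesssim1+\rho(W_\omega)$. By (4), we get $L(W_\omega)\lesssim e^{C\varepsilon\Delta_j}L(X')$. Bounding the minimum by the geometric mean and substituting $\omega=\Omega(\vartheta)$, we find that the remaining part of the integral in (14) is at most
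$$Ce^{C\varepsilon\Delta_j}\int_{\{\sin\vartheta\asymp2^{-j}\}}h(\cos\vartheta)\,d\vartheta.$$
Lemma 4.6(d) now proves (14), if $\varepsilon$ is small enough.

By (13) and (14), $\operatorname{gap}(P)\lesssim\sum_jt_je^{-2c\Delta_j}$ for some $c>0$. Let $G:=\sup_{t\le1}te^{-c\Delta(t)}$. The $t_j$ decrease geometrically, so those with $i\le\Delta_j<i+1$ add up to at most $2Ge^{c(i+1)}$. Summing over $i\ge0$ gives $\operatorname{gap}(P)\lesssim G$. $\square$

*Proof of Corollary 4.2.* Insert Lemma 4.6(a) into Theorem 4.1, taking $t=1$ and $t=1/(1+\mathcal I)$ in its lower bound. This proves (3), and hence the equivalence of statements 1 and 2. Statement 2 implies statement 3 by the Bretagnolle–Huber inequality $\mathrm{TV}(\zeta,\gamma)\le1-e^{-\mathcal K}/2$.

Assume statement 3. Let $\bar L$ be the spherical mean of $L$, and let $w\in[0,1]$ be the spherical mean of $\sqrt{L/\bar L}$. The Hellinger affinity of two distributions is at least one minus their total variation distance. By Cauchy–Schwarz, the affinity of $\zeta$ with any rotationally invariant distribution is at most $\zeta(w^2)^{1/2}$. Therefore $\zeta(w)\ge\varepsilon^2$.

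The Gaussian logarithmic Sobolev inequality, Jensen's inequality and Lemma 4.5(b) give
$$\zeta(\log\bar L)=\mathrm{KL}(\bar L\gamma\,\|\,\gamma)\le\tfrac{\sigma^2}2\,\zeta\big((\partial_rH)^2\big)\lesssim1.$$
The negative part of $\log\bar L$ has mean at most one. So $\log\bar L\le C/\varepsilon^2$ outside a set of $\zeta$-measure $\varepsilon^2/2$, and
$$\sqrt{h(0)}=\zeta(w\bar L^{-1/2})\ge\tfrac12\varepsilon^2e^{-C/\varepsilon^2}.$$
On the other hand, $h(0)\lesssim e^{-c\mathcal K}$ by Lemma 4.6(a) and (d). Thus $\mathcal K$ is bounded. $\square$

## 5 Application to Logistic Regression

Let $a_1,\dots,a_n$ be independent $\mathcal N(0,I_d)$ vectors, $d\ge3$. Given these, let $y_1,\dots,y_n\in\{0,1\}$ be independent with log-odds $\langle a_i,\beta^*\rangle$. Put $\psi(s):=\log(1+e^s)$. We consider the posterior with potential
$$U(\beta):=\sum_{i=1}^n\big[\psi(\langle a_i,\beta\rangle)-y_i\langle a_i,\beta\rangle\big]+\frac{p_0}2\|\beta\|^2,\qquad0\le p_0\le d.$$
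The case $p_0=0$ is the flat prior.

**Theorem 5.1.** *For every $b\ge1$ there is $C=C(b)$ with the following property. If $b^{-1}\le\|\beta^*\|\le b$ and $n\ge Cd$, then with probability at least $1-C/d$ the posterior is proper, and:*

*(a) for the posterior in isotropic position, $\operatorname{gap}(P)^{-1}\le C(1+d^3/n^2)$;*

*(b) for every invertible affine image of the posterior, $\operatorname{gap}(P)^{-1}\ge C^{-1}(1+d^3/n^2)$.*

The Laplace approximation of such posteriors generally needs $n\gg d^2$, by work of Katsevich [12], in which the Frobenius norm of the third derivative also plays a central role. GPSS thus becomes dimension-independent at much smaller sample sizes. The scale $d^{3/2}$ is familiar from the Wilks approximation of likelihood ratios [5].

The posterior is well-conditioned only locally, so we first relax our assumptions.

**Lemma 5.2.** *Let $d\ge3$, let $0\preceq\nabla^2V\preceq\kappa I$ everywhere, and let $\|\nabla V(0)\|\le\kappa\sqrt d$. Suppose that $\nabla^2V\succeq I/\kappa$ on the centered ball of radius $C\sqrt d$, for a sufficiently large $C=C(\kappa)$. Then $\zeta$ has Poincaré constant $O(1)$, $\mathbb E\|X\|^2\lesssim d$, and*
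$$\operatorname{gap}(P)^{-1}\lesssim1+\mathbb E\|\nabla V(X)-X\|^2.$$

*Proof.* Let $3R$ be the radius of the ball. Choose a $C^2$ function $f$ with $0\le f''\le1$, with $f=0$ on $[0,1]$, and with $f''=1$ on $[2,\infty)$. The distribution $\hat\zeta$ with potential $\hat V(x):=V(x)+R^2f(\|x\|/R)$ is $(\kappa+3)$-regular, whatever the value of $R$. So we may assume that $R$ exceeds the corresponding $R_0$, and that $-\partial_r\log\widetilde\eta\ge\sqrt d$ for $r\ge R/2$.

On every ray, the conditional probability of $\|X\|>R/2+u$ is then at most $e^{-u\sqrt d}$. This gives the moment bound and $\mathbb E[\|X\|^2;\|X\|>R]\lesssim1$. It also shows that $\hat\zeta\le2\zeta$, and that the two laws of the direction agree up to a factor two. Log-concave distributions within total variation distance $1/2$ have comparable Poincaré constants [17, Section 5], which proves the first assertion.

The direction updates for $\zeta$ and $\hat\zeta$ coincide at radii up to $R$. Hence Proposition 4.7 for $\hat\zeta$, applied to a cone or its complement, bounds the conductance for $\zeta$. As before, (F1) and Lemma 4.4 give $\operatorname{gap}(P)^{-1}\lesssim1+\hat{\mathcal I}$, where hats refer to $\hat\zeta$. Finally, $\hat\zeta(\langle\nabla\hat V,x\rangle)=d$ shows that $u=\hat\sigma^{-2}$ minimizes $\hat\zeta(\|\nabla\hat V-ux\|^2)$. Comparing with $u=1$ yields $\hat{\mathcal I}\lesssim1+\mathbb E\|\nabla V(X)-X\|^2$. $\square$

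*Proof of Theorem 5.1.* Constants now depend on $b$. Put $\Lambda:=d^3/n^2$.

*The data.* With probability at least $1-C/d$, the following statements hold.

(i) $\sum_ia_ia_i^\top\preceq4nI$, and the sum remains at least $nI/4$ after deleting any $cn$ terms.

(ii) $\|\nabla U(\beta^*)\|^2\lesssim nd$ and $\sum_i\psi'''(\langle a_i,\beta^*\rangle)^2\gtrsim n$.

(iii) $\Xi:=\sup_{w\in[-1,1]^n}\|\sum_iw_ia_i^{\otimes3}\|\lesssim n\sqrt d+\sqrt{nd^3}$.

(iv) If $\Lambda$ exceeds a large constant, then $\|\sum_iw_ia_i^{\otimes3}\|^2\gtrsim d^3\|w\|^2$ for all $w\in\mathbb R^n$.

The singular values of an $m\times d$ Gaussian matrix lie within $\sqrt d+u$ of $\sqrt m$, with probability at least $1-2e^{-u^2/2}$ [8]. A union bound over the deleted sets gives (i). Both parts of (ii) follow from Hoeffding's inequality. For the first, condition on the design and use a $1/2$-net of the sphere.

For (iii), write $\Xi=\sup_T\sum_i|\langle T,a_i^{\otimes3}\rangle|$, the supremum being over symmetric tensors of norm at most one. Wick's formula gives $\mathbb E\langle T,a_1^{\otimes3}\rangle^2\le15d$. Symmetrization and contraction [14], with independent random signs $\epsilon_i$, give
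$$\mathbb E\,\Xi\le n\sqrt{15d}+4\,\mathbb E\Big\|\sum_i\epsilon_ia_i^{\otimes3}\Big\|\lesssim n\sqrt d+\sqrt{nd^3}.$$
By the Gaussian Poincaré inequality, $\operatorname{Var}\Xi\le9n\,\mathbb E\|a_1\|^4\lesssim nd^2$. Chebyshev's inequality proves (iii).

For (iv), consider the Gram matrix $(\langle a_i,a_j\rangle^3)_{ij}$. Its diagonal entries are at least $d^3/8$, except with probability $ne^{-cd}\lesssim1/d$. The sum of its squared off-diagonal entries has mean $O(n^2d^3)$. By the Efron–Stein inequality [3], this sum has variance $O(n^3d^6)$. With probability $1-O(1/d)$, the smallest eigenvalue is therefore at least $d^3/8-Cnd^{3/2}$, which proves (iv).

*Proof of (a).* If $\|\beta\|\le b+1$, then by (i) all but $cn$ of the numbers $\langle a_i,\beta\rangle$ are bounded by a constant. Hence $\nabla^2U\succeq cnI$ on this ball, while $\nabla^2U\preceq2nI$ everywhere. By (ii), Lemma 5.2 applies in the coordinates $\sqrt n(\beta-\beta^*)$ once $n\ge Cd$. In these coordinates the posterior is proper, its mean has norm $O(\sqrt d)$, and its covariance lies between $cI$ and $CI$. So the lemma also applies in isotropic position.

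From now on, $V$ denotes the potential in isotropic position, and expectations refer to the posterior. By (iii),
$$\sup_x\|\nabla^3V(x)\|^2\lesssim n^{-3}\Xi^2\lesssim1+\Lambda.$$
Since $\mathbb E[\nabla V(X)X^\top]=I$, the best linear predictor of $\nabla V(X)$ is $X$. Applying the Poincaré inequality twice, in the spirit of [6], gives
$$\mathbb E\|\nabla V-X\|^2\le\mathbb E\|\nabla V-(\mathbb E\nabla^2V)X\|^2\lesssim\mathbb E\|\nabla^2V-\mathbb E\nabla^2V\|^2\lesssim1+\Lambda.\tag{15}$$
Lemma 5.2 now proves (a).

*Proof of (b).* We may assume that $\Lambda$ exceeds a large constant. Let $w_i:=\mathbb E\psi'''(\langle a_i,\beta\rangle)$. Since $\psi'''$ is Lipschitz, (i) gives
$$\sum_i\big(w_i-\psi'''(\langle a_i,\beta^*\rangle)\big)^2\lesssim n\,\mathbb E\|\beta-\beta^*\|^2\lesssim d.$$
Thus $\|w\|^2\gtrsim n$ by (ii), and $\|\mathbb E\nabla^3V\|^2\gtrsim\Lambda$ by (iv).

We next show that $V$ is far from every quadratic polynomial. For a vector field $u$, put $u^*:=\langle\nabla V,u\rangle-\operatorname{div}u$. Integration by parts gives
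$$\mathbb E\langle\nabla F,u\rangle=\operatorname{Cov}(F,u^*),\qquad\mathbb E(u^*)^2\le\mathbb E\|\nabla u\|^2+C\,\mathbb E\|u\|^2.$$
For tensor-valued $F$, write $v(F):=\mathbb E\|F-\mathbb EF\|^2$. Choose, componentwise, first $u=\mathbb E\nabla F$ and then $u=\nabla F-\mathbb E\nabla F$. By Cauchy–Schwarz,
$$v(F)\gtrsim\|\mathbb E\nabla F\|^2,\qquad v(F)\ge\frac{v(\nabla F)^2}{\mathbb E\|\nabla^2F\|^2+Cv(\nabla F)}.\tag{16}$$
Let $F$ be $V$ minus a quadratic polynomial. The first inequality in (16), together with (15), gives $v(\nabla^2F)\asymp\Lambda$. The second, applied to $\nabla F$, gives $v(\nabla F)\gtrsim\Lambda$. The first then gives $\mathbb E\|\nabla^2F\|^2\lesssim v(\nabla F)$. Using the second once more, we obtain
$$\operatorname{Var}F\gtrsim\Lambda.\tag{17}$$

Now consider the image of the posterior under an invertible affine map $\mathcal A$. As a function of the isotropic variable $x$, the negative logarithm of its polar density is
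$$\Psi=V-\tfrac{d-1}2\log W+\text{const},\qquad W:=\frac{\|\mathcal A(x)\|^2}{\mathbb E\|\mathcal A(X)\|^2}.$$
In a stationary transition, both $-\Psi(X_0)-\log T$ and $-\Psi(X_1)-\log T$ are standard exponential variables. So the log-density changes by only $O(1)$ per step, a feature of slice sampling noted in [19]. By (1), $\operatorname{gap}(P)\le2/\operatorname{Var}\Psi$.

If $\operatorname{Var}\Psi\ge d$, we are done, because $\Lambda\le d$. Otherwise $\operatorname{Var}\log W\lesssim1/d$, since $\operatorname{Var}V\lesssim\mathbb E\|\nabla V\|^2\lesssim d$. For an independent copy $W'$ we have $|W-W'|\le(W+W')|\log W-\log W'|$. With (F4), this gives
$$\|W-1\|_{L^8}\lesssim\|W-1\|_{L^1}\lesssim d^{-1/2}.$$
In particular, $\mathbb P(W<1/2)\lesssim d^{-4}$. By (F4), also $\|\log W\|_{L^4}\lesssim1$. On $\{W\ge1/2\}$ we have $|\log W-W+1|\le(W-1)^2$. Using Hölder's inequality on the complement, we conclude that $\|\log W-W+1\|_{L^2}\lesssim1/d$.

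Thus $\Psi$ is within $O(1)$ in $L^2$ of $V$ minus a quadratic polynomial. By (17), $\operatorname{Var}\Psi\gtrsim\Lambda$. $\square$

## 6 Discussion

We end with two examples and a comment on scope. First, let $\zeta=\mathcal N(m,\Gamma)$ be $\kappa$-regular. Then $\mathcal K\asymp\mathcal I$, and (3) becomes
$$\operatorname{gap}(P)^{-1}\asymp1+\|m\|^2+\Big\|\Gamma-\frac{\operatorname{tr}\Gamma}d\,I\Big\|^2.$$
To make GPSS dimension-independent, affine tuning must therefore find the shape of the covariance to bounded error in the Frobenius norm. Bounded error in the operator norm is not enough.

Second, the exponential in (3) cannot be removed. Fix $b\ge1$, let $\varepsilon:=(b/d)^{1/4}$, and consider the $2$-regular potential
$$V(x)=\tfrac12\|x\|^2+\tfrac12\varepsilon^2\sum_i\cos(x_i/\varepsilon)+\text{const}.$$
Each coordinate has density $1-\frac12\varepsilon^2\cos(x_i/\varepsilon)+O(\varepsilon^4)$ relative to the standard Gaussian. After smoothing with any fixed $t>0$, the corresponding ratio is $1+O(\varepsilon^4)$. As $d\to\infty$, both $\mathcal K$ and $\Delta(t)$ therefore tend to $b/16$, while $\mathcal I\to\infty$. By Theorem 4.1, the gap eventually lies between $ce^{-Cb}$ and $Ce^{-cb}$. Together, the two examples show that neither $\mathcal K$ nor $\mathcal I$ alone determines the order of the gap.

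Our constants depend on $\kappa$, and we have not tried to optimize them. The results count iterations rather than density evaluations, and Theorem 5.1 does not include the cost of learning the isotropic position. Heavy-tailed targets, for which [23] treats the rotationally invariant case, lie outside our assumptions. Whether Corollary 4.2 has a counterpart for them remains open.
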